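# Exact Peer Prediction with Heterogeneous Tasks: A Quaternionic Rank Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when heterogeneous tasks admit a peer prediction mechanism that is exactly truthful without knowledge of the signal distributions, and how many tasks it needs. Suppose two agents have $n$ and $n'$ signals, and each type of task has its own joint distribution matrix. Informed truthfulness is achievable if and only if the columns of these matrices span $\mathbb R^n$ and their rows span $\mathbb R^{n'}$. Except in a degenerate case where no peer is needed, the minimum number of tasks is exactly $2(n+n'-\rho)$. Here $\rho$ is the largest rank of a linear combination of the matrices with *quaternion* coefficients. An explicit, dominantly and strongly truthful mechanism attains the bound. For any number of agents, with strategies that may depend on visible features of a task, we identify exactly who can be given strict incentives.

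## 1 Introduction

A platform that cannot check its users' answers can still score them against one another. The goal of peer prediction is to do this so that honest effort pays best, even when users coordinate.

Most mechanisms assume that all tasks share one signal distribution. Mandal et al. (2016) observed that this fails on real platforms, where questions about places come in thousands of types. Their CAH mechanism handles heterogeneous tasks when the distributions are known. When the distributions must be estimated, its guarantee is approximate and requires many agents on each task. They leave open how to combine heterogeneous tasks with heterogeneous agents, and how to treat strategies that vary with the task.

For identical tasks, the limits of exact truthfulness without such knowledge are now understood. The joint distribution matrix must be square and nonsingular, and then $2n$ tasks are necessary and sufficient (Kong 2020; 2026). One can apply this to heterogeneous tasks by ignoring their types. That approach fails if the pooled matrix is singular, and it always fails if the agents use scales of different sizes.

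We give the complete answer for heterogeneous tasks. Theorem 1 states the exact number of tasks needed at every prior. For each number of tasks, it also gives one mechanism that works wherever any mechanism does. Heterogeneity turns out to help. A five-star rater and a binary rater cannot both be motivated on identical tasks, but three generic types and ten tasks suffice. With $n$ signals each, $4n-4$ tasks suffice whenever any finite number does, however many types there are, and this is tight. Theorem 9 extends the characterization of feasibility to many agents and to type-dependent strategies.

Two ideas drive the results. The first is a weighting of report sequences under which a strategy $G$ can inflate a quadratic payment by at most $1/|\det G|$, however many reports are involved. A squared determinant more than offsets this gain. The second is that every truthful payment has a double zero at degenerate priors. This forces a rank condition on combinations of the matrices with $2\times2$ coefficients. The quaternions are a real form of the $2\times 2$ matrices on which the determinant is nonnegative, and so they turn this necessary condition into a mechanism.

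### 1.1 Related Work

Peer prediction originates with Miller, Resnick and Zeckhauser (2005). Dasgupta and Ghosh (2013) used several tasks to defeat coordinated misreports, and Shnayder et al. (2016) defined informed truthfulness. Agarwal et al. (2017) treat heterogeneous agents, and Schoenebeck and Yu (2021) treat general signal spaces. Both give approximate guarantees when the prior is learned. Zhang et al. (2025) condition on side information to discount cheap signals.

Kong and Schoenebeck (2019) connected truthfulness to the data processing inequality. Kong's (2020) determinant-based mutual information (DMI) mechanism satisfies it exactly with $2n$ identical tasks, and Kong (2022) obtained further such mechanisms from volumes. Aznag et al. (2026) classified the binary mechanisms with at most five tasks. Frongillo (2026) studies DMI under strategies that couple tasks.

The closest work is Kong (2026). For two agents and identical tasks, she proves the $2n$ lower bound and the impossibility for singular matrices and unequal alphabets. These conclusions, for informed truthfulness, are the one-type case of Theorem 1. Lemma 4 is essentially her determinantal rigidity theorem, and we include a short proof. The change of variables in Lemma 2 is in the spirit of Kong (2022).

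Determinants of the form $\det\sum_kT_k\otimes P_k$ are the matrix semi-invariants of invariant theory (Derksen and Weyman 2000; Derksen and Makam 2017). Choosing the $T_k$ from a division algebra is a device of Ivanyos, Qiao and Subrahmanyam (2017). We know of no earlier use of these objects in information elicitation.

## 2 Heterogeneous, Detail-Free Peer Prediction

Agent 1 has $n\ge2$ possible signals and agent 2 has $n'\ge2$. Each of $m$ tasks has a *type* in $[t]$, which the mechanism observes. Tasks are drawn independently, and $P_k(i,j)$ is the probability that a task has type $k$ and yields signals $i$ and $j$. The *prior* is $P=(P_1,\dots,P_t)$. It is unknown to the mechanism, and the agents need not be exchangeable. Section 3.3 covers infinitely many types and fixed lists of tasks.

Strategies are row-stochastic matrices $F$ (of size $n\times n$) and $G$ (of size $n'\times n'$), applied independently on each task. As in Mandal et al. (2016), an agent uses one strategy on all tasks. Section 3.4 relaxes this. A strategy is *uninformed* if its rows are equal, which is the case for an agent who invests no effort. Types and reports then have law
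$$F^\top PG:=(F^\top P_kG)_{k\in[t]}.$$

A mechanism makes a bounded, possibly random payment to both agents, based on the types and reports. Its expectation is $f(F^\top PG)$ for a homogeneous polynomial $f$ of degree $m$. Conversely, every polynomial of degree at most $m$ is the expected payment of some mechanism, since a monomial is the probability of a sequence of outcomes. If the agents are paid differently, our lower bounds apply to the total payment.

**Definition 2.1 (Detail-Free).** A mechanism is *detail-free* if $f(F^\top PG)\le f(P)$ for every prior $P$ and all strategies $F,G$.

By homogeneity, the inequality then holds for all nonnegative arrays $P$. Applying it to $PG$ shows that truthful reporting is a best response to every $G$, and likewise to every $F$. So truthful reporting is both dominant and the best joint strategy.

**Definition 2.2 (Informed and Strong Truthfulness).** A detail-free mechanism is *informed truthful at $P$* if the inequality at $P$ is strict whenever $F$ or $G$ is uninformed. It is *strongly truthful at $P$* if the inequality is strict unless $F$ and $G$ are both permutations.

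Permutations can be undone, so no detail-free mechanism can penalize them. Let $m^*(P)$ be the least number of tasks for which some detail-free mechanism is informed truthful at $P$. Set $m^*(P)=\infty$ if there is no such mechanism.

### 2.1 The Rank of a Prior

We use three notions. Each depends only on the real linear span of $P_1,\dots,P_t$.

- $P$ is *full* if the columns of the matrices $P_k$ together span $\mathbb R^n$, and their rows together span $\mathbb R^{n'}$.
- $P$ has *spanning marginals* if the vectors $P_k\mathbf 1$ span $\mathbb R^n$ and the vectors $P_k^\top\mathbf 1$ span $\mathbb R^{n'}$. Such a prior is full, and each agent can be scored against the types alone.
- The *quaternionic rank* $\rho(P)$ is the largest rank, over the quaternions $\mathbb H$, of $\sum_kq_kP_k$ with $q_1,\dots,q_t\in\mathbb H$.

**Theorem 1.** *For every prior,*
$$
m^*(P)=\begin{cases}\infty&\text{if $P$ is not full},\\[2pt]
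2\max(n,n')&\text{if $P$ has spanning marginals},\\[2pt]
2\,(n+n'-\rho(P))&\text{otherwise.}\end{cases}
$$
*Moreover, for each $m$, a single detail-free mechanism with $m$ tasks is strongly truthful at every $P$ with $m^*(P)\le m$.*

A first approach would pay agent 1 the Gram determinant $\det\sum_kP_kP_k^\top$, and pay agent 2 symmetrically. Neither agent can raise her own payment by lying. Each can, however, raise the other's.

**Example 1 (Gram determinants are not informed truthful).** Let
$$P_1=\tfrac14\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad P_2=\tfrac14\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$
Truthful reports pay $1/64$ to agent 1 and $0$ to agent 2. If agent 2 always reports the first signal, the payments become $1/16$ and $0$. By continuity, the total payment also rises at nearby full priors.

## 3 The Bordered Quaternionic Determinant (BQD) Mechanism

Write a quaternion matrix as $B=B_0+B_1\mathbf j$ with $B_0,B_1$ complex, and put
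$$\chi(B)=\begin{pmatrix}B_0&B_1\\-\overline{B_1}&\overline{B_0}\end{pmatrix}.$$
The map $\chi$ respects products, and $\operatorname{rank}\chi(B)=2\operatorname{rank}B$. For square $B$, the *Study determinant* $\operatorname{Sdet}B=\det\chi(B)$ is real and nonnegative. It is positive exactly when $B$ is invertible, and it equals $(\det B)^2$ for real $B$ (Aslaksen 1996; Zhang 1997).

Fix $0\le r\le\min(n,n')$, and let $a=n-r$ and $b=n'-r$. Let $M$ be an $n\times n'$ quaternion matrix. Let $U$ have columns $u_1,\dots,u_a\in\mathbb R^n$, and let $V$ have columns $v_1,\dots,v_b\in\mathbb R^{n'}$. Define
$$\Phi(M;U;V)=\operatorname{Sdet}\begin{pmatrix}M&U\\V^\top&0\end{pmatrix}.$$
The bordered matrix is square, of size $n+n'-r$.

Scaling one of its rows or columns by a real number $s$ multiplies $\Phi$ by $s^2$. Hence $\Phi$ is a positive semidefinite quadratic form in each $u_l$ and each $v_l$ separately. Counting degrees shows that it is homogeneous of degree $2r$ in $M$. Multiplying the bordered matrix by $\operatorname{diag}(F^\top,I)$ on the left and $\operatorname{diag}(G,I)$ on the right gives
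$$\Phi(F^\top MG;F^\top U;G^\top V)=(\det F)^2(\det G)^2\,\Phi(M;U;V).\tag{1}$$

For a sequence $x\in[n]^L$ in which signal $c$ occurs $s_c$ times, define
$$\mu(x)=\int\prod_{l=1}^L\theta_{x_l}\,d\theta=\frac{(n-1)!\,\prod_cs_c!}{(L+n-1)!},$$
where $\theta$ is uniform on the probability simplex. This is Laplace's distribution on sequences. We use the same notation for other alphabets.

> **Algorithm 1: the mechanism $\mathrm{BQD}_r$**
>
> **Require:** $m=2(n+n'-r)$ tasks. Task $s$ has type $k_s$ and reports $i_s,j_s$.
>
> 1. Split the tasks, in a fixed way, into $2r$ *central tasks*, $a$ *column pairs* and $b$ *row pairs*.
> 2. Check that the tasks in each column pair share their type and agent 2's report, and that those in each row pair share their type and agent 1's report. If not, pay $0$. Otherwise let $y\in[n']^a$ and $x\in[n]^b$ list these shared reports.
> 3. Independently draw $q_1,\dots,q_t$ uniformly from the unit ball of $\mathbb H$, and draw uniform signs $\sigma_1,\dots,\sigma_m$.
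> 4. Set $\hat M=\sum_{s\text{ central}}\sigma_sq_{k_s}e_{i_s}e_{j_s}^\top$. For the $l$-th column pair $\{s,s'\}$, set $\hat u_l=\sigma_se_{i_s}+\sigma_{s'}e_{i_{s'}}$. For the $l$-th row pair $\{s,s'\}$, set $\hat v_l=\sigma_se_{j_s}+\sigma_{s'}e_{j_{s'}}$.
> 5. Pay each agent
> $$\frac{\sigma_1\cdots\sigma_m\;\Phi(\hat M;\hat U;\hat V)}{(2r)!\;2^{a+b}\,\mu(x)\,\mu(y)}.$$

The payment requires one determinant, and it is bounded independently of $t$. Adding a constant makes it nonnegative.

To compute its expectation, note that $\Phi(\hat M;\hat U;\hat V)$ has degree $m$ in the signs. Averaging over the signs therefore extracts the coefficient of $\sigma_1\cdots\sigma_m$. This coefficient is $(2r)!\,2^{a+b}$ times the polarization of $\Phi$, which is linear in the contribution of each task. Since tasks are independent, each contribution may be replaced by its mean. Writing $M_q=\sum_kq_kP_k$, the expected payment is
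$$
f_r(P)=\mathbb E_q\sum_{\substack{k\in[t]^a\\k'\in[t]^b}}\ \sum_{\substack{y\in[n']^a\\x\in[n]^b}}
\frac{\Phi\big(M_q;\ (P_{k_l}e_{y_l})_{l\le a};\ (P_{k'_l}^\top e_{x_l})_{l\le b}\big)}{\mu(x)\,\mu(y)}.\tag{2}
$$

The border in (2) lets each agent's reports select columns for the other. The weights $\mu$ limit what can be gained from this.

**Lemma 2.** *Let $Q(z_1,\dots,z_L)$ be a positive semidefinite quadratic form in each $z_l\in\mathbb R^n$ separately. For every invertible row-stochastic $n\times n$ matrix $G$,*
$$\sum_{x\in[n]^L}\frac{Q(Ge_{x_1},\dots,Ge_{x_L})}{\mu(x)}\le\frac1{|\det G|}\sum_{x\in[n]^L}\frac{Q(e_{x_1},\dots,e_{x_L})}{\mu(x)}.$$

*Proof.* See Appendix A.1. ∎

The factor does not depend on $L$. This is what keeps the number of tasks linear.

### 3.1 Strong Truthfulness

**Theorem 3.** *For all $P,F,G$,*
$$0\le f_r(F^\top PG)\le|\det F|\,|\det G|\;f_r(P).$$
*If $P$ is full and $\rho(P)\ge r$, then $f_r(P)>0$. Hence $\mathrm{BQD}_r$ is detail-free, and it is strongly truthful at every such $P$.*

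*Proof.* Nonnegativity is clear from (2). By (1), replacing $P$ with $F^\top PG$ turns the numerator in (2) into
$$(\det F)^2(\det G)^2\;\Phi\big(M_q;\ (P_{k_l}Ge_{y_l})_l;\ (P_{k'_l}^\top Fe_{x_l})_l\big).$$
If $F$ or $G$ is singular, this is zero. Otherwise, apply Lemma 2 to the sum over $y$ and then to the sum over $x$. The two applications cost a factor $1/(|\det F||\det G|)$, which proves the inequality.

Now let $P$ be full with $\rho(P)\ge r$. After scaling, some $q$ in the product of unit balls gives $M_q$ an invertible $r\times r$ submatrix. Let the $u_l$ be the standard basis vectors for the rows outside this submatrix, and the $v_l$ those for the columns outside it. The bordered matrix is then invertible, so $\Phi>0$.

A positive semidefinite form that vanishes on a spanning set is zero. We may therefore replace the $u_l$, one at a time, by columns of the matrices $P_k$ while keeping $\Phi>0$. In the same way we replace the $v_l$ by rows. One term of (2) is thus positive at this $q$ and on a neighborhood of it, so $f_r(P)>0$.

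Finally, Hadamard's inequality gives $|\det F|\le1$ for every stochastic $F$, with equality only for permutations. ∎

### 3.2 Optimality

Call a real array *column-deficient* if the columns of its matrices fail to span $\mathbb R^n$. Define *row-deficient* in the same way. A polynomial *vanishes twice* at a point if both it and its gradient vanish there. Let $E$ and $E'$ be the strategies of agents 1 and 2 that always report signal 1.

**Lemma 4** (cf. Kong 2026). *Let $\varphi$ be a polynomial on $n\times w$ matrices. Suppose $\varphi(F^\top X)\le\varphi(X)$ for all nonnegative $X$ and all row-stochastic $F$. Then $\varphi(X)-\varphi(E^\top X)$ vanishes twice at every real $X$ of rank less than $n$.*

*Proof.* See Appendix A.2. ∎

**Lemma 5.** *Let $h$ be a homogeneous polynomial of degree $m$ that vanishes twice at every column-deficient array and at every row-deficient array. If $h(P)\ne0$ for a real array $P$, then $m\ge2(n+n'-\rho(P))$.*

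*Proof.* See Appendix A.3. ∎

*Proof of Theorem 1.* **Lower bounds.** Let $f$ be the expected payment of a detail-free mechanism with $m$ tasks. Put
$$g_1(Q)=f(Q)-f(E^\top Q),\qquad g_2(Q)=f(Q)-f(QE').$$
Apply Lemma 4 to the $n\times n't$ matrix $[Q_1\cdots Q_t]$. It shows that $g_1$ vanishes twice at column-deficient arrays. Likewise, $g_2$ vanishes twice at row-deficient arrays.

Suppose the mechanism is informed truthful at $P$. Then $g_1(P)$ and $g_2(P)$ are nonzero, so $P$ is full.

Setting row $i$ of every $Q_k$ to zero makes $Q$ column-deficient. So every monomial of $g_1$ has degree at least two in the variables of each row, and $m\ge2n$. Similarly $m\ge2n'$.

Next define
$$h(Q)=g_1(Q)-g_1(QE')=g_2(Q)-g_2(E^\top Q).$$
If $Q$ is column-deficient, then so is $QE'$. By the first expression and the chain rule, $h$ vanishes twice at column-deficient arrays. By the second expression, it vanishes twice at row-deficient arrays.

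Suppose $P$ does not have spanning marginals, say because the vectors $P_k\mathbf 1$ fail to span. Then $PE'$ is column-deficient, so $h(P)=g_1(P)\ne0$. Lemma 5 gives $m\ge2(n+n'-\rho(P))$.

**Upper bounds.** Let $m\ge2\max(n,n')$. The polynomial
$$d_1(P)=\sum_{k\in[t]^n}\det(P_{k_1}\mathbf 1,\dots,P_{k_n}\mathbf 1)^2$$
has degree $2n$ and satisfies $d_1(F^\top PG)=(\det F)^2d_1(P)$. It is positive when the vectors $P_k\mathbf 1$ span. To pay it, take two lists of $n$ tasks. If their type sequences agree, pay the product of the two determinants formed from the indicator vectors of agent 1's reports. Otherwise pay zero. Define $d_2$ symmetrically.

Now pay $d_1+d_2+f_r$ with $r=\max(0,\,n+n'-\lfloor m/2\rfloor)$. The three terms can reuse the same $m$ tasks, and each is detail-free. If $P$ has spanning marginals, then $d_1+d_2$ gives strong truthfulness at $P$. If $P$ is full and $2(n+n'-\rho(P))\le m$, then $\rho(P)\ge r$, and Theorem 3 gives strong truthfulness. ∎

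**Corollary 6.** *The mechanism $\mathrm{BQD}_2$ uses $2(n+n'-2)$ tasks and is strongly truthful at every prior where any detail-free mechanism is informed truthful. When $t\ge n+n'-2$, no mechanism with fewer tasks has this property.*

*Proof.* In a linear space of matrices of rank at most one, either all columns or all rows lie on one line. So every full prior has $\rho\ge2$, and Theorem 3 applies. Example 4 gives a prior with $m^*=2(n+n'-2)$. ∎

### 3.3 Other Supplies of Tasks

The types may be feature vectors that never repeat, so that no two tasks share a distribution. Let types range over a standard Borel space, and let payments be measurable. A prior is now a matrix $P(\cdot)$ of measures. Define fullness, spanning marginals and $\rho$ from the span of the matrices $P(A)$, over measurable sets $A$.

**Proposition 7.** *Theorem 1 holds for any standard Borel space of types.*

Alternatively, the platform may hold a fixed list with $m_k$ tasks of type $k$, as in Mandal et al. (2016). In this case $P_k$ is the signal distribution for type $k$.

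**Proposition 8.** *For a fixed list, informed truthfulness at $P$ requires $\sum_km_k\ge m^*(P)$. Strong truthfulness at $P$ is achievable if every $m_k\ge m^*(P)$. If every $m_k=1$, then no detail-free mechanism is informed truthful at any prior.*

Both proofs are in Appendix A.4. The last statement shows that, with two agents, types must either repeat or be random.

### 3.4 Many Agents and Type-Dependent Strategies

Let $R$ be a finite set of *roles*. Role $v$ has $n_v\ge2$ signals and its own strategy $F_v$. A task of type $k\in[t]$ involves a set $R_k\subseteq R$ of roles, and $P_k$ is an array indexed by their signals. This covers several settings.

- With one role per agent, it describes any number of heterogeneous agents.
- With one role for each agent and each class of types that she can recognize, it lets her strategy depend arbitrarily on what she sees of the type.
- With one role for each agent and question, it describes correlated questions about one place, each answered by its own strategy.

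A mechanism is detail-free if, at every prior, no profile $(F_v)$ pays more than truthful reporting.

For $S\subseteq R$, let $P^S$ be the law of types and reports when the roles in $S$ are truthful and all others report 1. A *$v$-column* of $P^S$ is a vector in $\mathbb R^{n_v}$ obtained by fixing a type involving $v$ and the reports of all other roles in it. Call $S$ *self-supporting* if, for every $v\in S$, the $v$-columns of $P^S$ span $\mathbb R^{n_v}$.

Enlarging $S$ can only enlarge these spans. So a union of self-supporting sets is self-supporting, and there is a largest one. We call it the *core* of $P$. It is found by starting from $R$ and repeatedly deleting any role whose columns fail to span.

**Theorem 9.**

1. *In every detail-free mechanism and at every prior, if the core is truthful, then the expected payment does not depend on the strategies of the other roles.*
2. *There is a detail-free mechanism with $2\sum_vn_v$ tasks whose expected payment, at every prior, falls strictly whenever a role in the core plays a strategy that is not a permutation.*
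3. *For any two or more roles and any alphabet sizes, there is a prior with core $R$ at which informed truthfulness requires at least $2+2\sum_v(n_v-2)$ tasks.*

*Proof.* See Appendix A.5. ∎

So the core is exactly the set of roles whose effort a detail-free mechanism can make strictly valuable. The number of tasks in part 2 is optimal in the worst case, up to an additive $4|R|$.

## 4 Examples

**Example 2 (Unequal scales).** Let $n\ge n'$. If $tn'<n$, no prior is full. If $tn'\ge n$, a generic prior is full and has $\rho=n'$, so $m^*=2n$. A five-star rater and a binary rater therefore need three types of task, and generically exactly ten tasks.

**Example 3 (Real coefficients are not enough).** Let $n=n'=4$ and $t=3$. Let $p$ be the uniform distribution, and let the rows of the $3\times4$ matrix $A$ be a basis of the vectors with sum zero. Define skew-symmetric matrices $S_1,S_2,S_3$ by
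$$\sum_kq_kS_k=\begin{pmatrix}0&q_3&-q_2\\-q_3&0&q_1\\q_2&-q_1&0\end{pmatrix}.$$
For small $\eta>0$, put $P_k=\frac13(pp^\top+\eta A^\top S_kA)$. All marginals are uniform.

In suitable real bases, $\sum_kq_kP_k$ is block diagonal, with blocks $q_1+q_2+q_3$ and $\sum_kq_kS_k$. For real $q$ the second block is singular. So DMI pays zero under every weighting of the types.

Now take $q=(\mathbf i,\mathbf j,\mathbf k)$. A kernel vector $z$ of the second block satisfies $z_2=\mathbf iz_3$ and $z_1=-\mathbf jz_3$. The last row then gives $2z_3=0$, so the block is invertible. Thus $\rho=4$ and $m^*=8$. The largest real rank is 3, which would have given ten tasks.

**Example 4 (The worst case).** Let $p\in\mathbb R^n$ and $p'\in\mathbb R^{n'}$ be uniform distributions. Let $(a_i)_{i<n}$ and $(b_j)_{j<n'}$ be bases of the respective sum-zero subspaces. For small $\eta>0$, take equally likely types with distributions
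$$(p+\eta a_i)\,p'^\top\quad(i<n),\qquad pp'^\top+\eta a_1b_j^\top\quad(j<n').$$
This prior is full, and agent 2's marginal is always $p'$. Every quaternion combination has the form $z\,p'^\top+a_1w^\top$, so $\rho=2$. Hence $m^*=2(n+n'-2)$.

**Example 5 (Unraveling).** Consider three agents and identical tasks. With $6$, $3$ and $2$ signals, a generic prior has every agent in its core, although no pair of agents could be motivated alone. With $7$, $3$ and $2$ signals, the core is always empty. The first agent is deleted because $7>3\cdot2$, the second because $3>2$, and the third because no peer remains.

## 5 Conclusions

For two agents, Theorem 1 settles when exact, detail-free peer prediction with heterogeneous tasks is possible and how many tasks it takes. Theorem 9 settles feasibility for any number of agents and any finite pattern of visible types.

The results have three limits. Strategies act on each task separately. The lower bounds concern mechanisms that are truthful at all priors, so prior knowledge or approximate incentives can evade them. And, as with DMI, the strict incentive can be small compared with the range of payments. Optimizing this margin, and finding the exact number of tasks for three or more agents, remain open.

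## References

Agarwal, A.; Mandal, D.; Parkes, D. C.; and Shah, N. 2017. Peer prediction with heterogeneous users. *EC*.

Aslaksen, H. 1996. Quaternionic determinants. *Mathematical Intelligencer* 18(3).

Aznag, A.; Bowers, R.; Cummings, R.; Hartline, J.; vonAllmen, M.; and Waggoner, B. 2026. Sample complexity of peer prediction. arXiv:2608.16838.

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

Derksen, H., and Makam, V. 2017. Polynomial degree bounds for matrix semi-invariants. *Advances in Mathematics* 310.

Derksen, H., and Weyman, J. 2000. Semi-invariants of quivers and saturation for Littlewood–Richardson coefficients. *Journal of the AMS* 13.

Frongillo, R. 2026. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

Fulton, W., and Harris, J. 1991. *Representation Theory: A First Course*. Springer.

Ivanyos, G.; Qiao, Y.; and Subrahmanyam, K. V. 2017. Non-commutative Edmonds' problem and matrix semi-invariants. *Computational Complexity* 26.

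Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. 2022. More dominantly truthful multi-task peer prediction with a finite number of tasks. *ITCS*.

Kong, Y. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Kong, Y., and Schoenebeck, G. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation* 7(1).

Mandal, D.; Leifer, M.; Parkes, D. C.; Pickard, G.; and Shnayder, V. 2016. Peer prediction with heterogeneous tasks. arXiv:1612.00928.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51(9).

Schoenebeck, G., and Yu, F.-Y. 2021. Learning and strongly truthful multi-task peer prediction: A variational approach. *ITCS*.

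Shnayder, V.; Agarwal, A.; Frongillo, R.; and Parkes, D. C. 2016. Informed truthfulness in multi-task peer prediction. *EC*.

Zhang, F. 1997. Quaternions and matrices of quaternions. *Linear Algebra and its Applications* 251.

Zhang, Y.; Pang, J.; Zhu, Z.; and Liu, Y. 2025. Evaluating LLM-corrupted crowdsourcing data without ground truth. arXiv:2506.06991.

## A Appendix

### A.1 Proof of Lemma 2

Regard $\theta$ as a row vector. For $0\le s\le L$, define
$$\mu_s(x)=\int\prod_{l\le s}(\theta G)_{x_l}\prod_{l>s}\theta_{x_l}\,d\theta,\qquad
A_s=\sum_x\frac{Q(Ge_{x_1},\dots,Ge_{x_s},e_{x_{s+1}},\dots,e_{x_L})}{\mu_s(x)}.$$
The weights are positive because $G$ has no zero column.

We claim that $A_s\le A_{s-1}$. Fix every index except $x_s$. Let $Q_0$ be the resulting quadratic form in the $s$-th argument, and let $w_d$ be the value of $\mu_{s-1}$ at $x_s=d$. The value of $\mu_s$ at $x_s=c$ is $\sum_dG(d,c)w_d$. Since $Ge_c=\sum_dG(d,c)e_d$, the Cauchy–Schwarz inequality gives
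$$\frac{Q_0(Ge_c)}{\sum_dG(d,c)w_d}\le\sum_dG(d,c)\frac{Q_0(e_d)}{w_d}.$$
Summing over $c$, and then over the other indices, proves the claim.

The map $\theta\mapsto\theta G$ is injective and sends the simplex into itself. It preserves the sum of coordinates, so its determinant on the sum-zero hyperplane is $\det G$. Changing variables and enlarging the domain of integration gives $\mu_L(x)\le\mu(x)/|\det G|$. The left side of the lemma is therefore at most $A_L/|\det G|\le A_0/|\det G|$. ∎

### A.2 Proof of Lemma 4

Put $g(X)=\varphi(X)-\varphi(E^\top X)$. This is nonnegative on nonnegative matrices. Note that $E^\top X$ depends only on the column sums of $X$.

First suppose that $X$ has positive rows $X_1,\dots,X_{n-1}$ and that its last row is zero. Let $D_i$ be the gradient of $\varphi$ at $X$ with respect to row $i$. Fix $i<n$.

Moving a fraction of row $i$ into row $n$ is a strategy, and merging the two rows undoes it. So $\varphi$ is unchanged by this move, and $\langle D_n-D_i,X_i\rangle=0$.

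Now place a small nonnegative vector in row $n$. Merging it into row $i$ cannot increase $\varphi$, so $D_n-D_i\ge0$ entrywise. Since $X_i$ is positive, we conclude that $D_i=D_n$.

Thus $\varphi$ has zero derivative at $X$ in every direction with zero column sums. The same holds at each point $(1-s)X+sE^\top X$ with $0\le s<1$, because these points have the same form as $X$. Hence $g(X)=0$.

Next let $X=A^\top Y$, where $A$ is a positive $(n-1)\times n$ matrix and $Y$ is a positive $(n-1)\times w$ matrix. After rescaling the rows of $A$ and $Y$, we may assume that $A$ is stochastic. Then $X$ is obtained by applying a strategy to $\binom Y0$, and the two matrices have equal column sums. So $0\le g(X)\le g\binom Y0=0$. As $X$ is positive, it is a local minimum of $g$, and $\nabla g(X)=0$.

Both $g(A^\top Y)$ and $(\nabla g)(A^\top Y)$ are polynomial in $(A,Y)$ and vanish on an open set. They therefore vanish for all real $A$ and $Y$. Every matrix of rank less than $n$ has the form $A^\top Y$. ∎

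### A.3 Proof of Lemma 5

We use the following part of Schur–Weyl duality (Fulton and Harris 1991, Lectures 6 and 15). The $GL_n$-module $(\mathbb R^n)^{\otimes m}$ is a direct sum of isotypic components, indexed by partitions $\lambda$ of $m$ with at most $n$ parts. Each irreducible in the $\lambda$-component has $(\lambda_1,\dots,\lambda_n)$ as a weight. The component is spanned by tensors that are alternating on each column of some tableau of shape $\lambda$.

**Step 1: two alternating sets for each agent.** Write $h(Q)=\langle H,Q^{\otimes m}\rangle$, where
$$H\in(\mathbb R^n)^{\otimes m}\otimes(\mathbb R^{n'})^{\otimes m}\otimes(\mathbb R^t)^{\otimes m}$$
is symmetric under simultaneous permutations of the $m$ positions.

The symmetric tensors whose polynomials vanish twice at all column-deficient arrays form a $GL_n$-submodule. Every monomial of such a polynomial has degree at least two in each row. So every weight of the submodule has all coordinates at least two. Each of its irreducible constituents therefore has $\lambda_n\ge2$, which means that its diagram has two columns of height $n$.

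Let $W\subseteq(\mathbb R^n)^{\otimes m}$ be the span of the tensors that are alternating on each of two disjoint sets of $n$ positions. Define $W'\subseteq(\mathbb R^{n'})^{\otimes m}$ in the same way, using sets of $n'$ positions. We have shown that $H\in W\otimes(\mathbb R^{n'})^{\otimes m}\otimes(\mathbb R^t)^{\otimes m}$. The same argument applies to rows, and intersecting the two subspaces gives
$$H\in W\otimes W'\otimes(\mathbb R^t)^{\otimes m}.$$

Since $h(P)\ne0$, there are types $k_1,\dots,k_m$ and tensors $\alpha,\beta$ such that
$$\sum_{i\in[n]^m,\ j\in[n']^m}\alpha(i)\,\beta(j)\prod_{s=1}^mP_{k_s}(i_s,j_s)\ne0.\tag{3}$$
Here $\alpha$ is alternating on disjoint sets $I_1,I_2$ of size $n$, and $\beta$ is alternating on disjoint sets $J_1,J_2$ of size $n'$.

**Step 2: the overlap gives a nonzero minor.** Let $K=(I_1\cup I_2)\cap(J_1\cup J_2)$. Then
$$|K|\ge2n+2n'-m.$$
If $K$ is empty, we are done. Otherwise, fix the indices $i_s,j_s$ for $s\notin K$ so that the sum over the remaining indices in (3) is nonzero.

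The resulting slice of $\alpha$ is alternating on the two sets $I_c\cap K$, which partition $K$. The slice of $\beta$ is alternating on the two sets $J_d\cap K$. Expand both slices in the standard bases of the exterior powers. We obtain sets $R_c\subseteq[n]$ and $C_d\subseteq[n']$, with $|R_c|=|I_c\cap K|$ and $|C_d|=|J_d\cap K|$, such that
$$\sum_{\pi,\tau}\operatorname{sgn}(\pi)\operatorname{sgn}(\tau)\prod_{s\in K}P_{k_s}(\pi(s),\tau(s))\ne0.\tag{4}$$
In this sum, $\pi$ maps each $I_c\cap K$ bijectively onto $R_c$, and $\tau$ maps each $J_d\cap K$ bijectively onto $C_d$. Each sign is the product of the signs of the two bijections.

For $s\in K$, define $c(s),d(s)\in\{1,2\}$ by $s\in I_{c(s)}\cap J_{d(s)}$. Consider the $2\times2$ block matrix
$$N(z)=\sum_{s\in K}z_s\,\big(e_{c(s)}e_{d(s)}^\top\big)\otimes P_{k_s}.$$
Take its $|K|\times|K|$ minor that uses rows $R_c$ in block row $c$ and columns $C_d$ in block column $d$. Up to sign, (4) is the coefficient of $\prod_{s\in K}z_s$ in this minor. So this minor of $\sum_kT_k\otimes P_k$ is a nonzero polynomial in the $2\times2$ matrices $T_1,\dots,T_t$.

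**Step 3: quaternion coefficients.** The matrices $\chi(1),\chi(\mathbf i),\chi(\mathbf j),\chi(\mathbf k)$ form a complex basis of the $2\times2$ matrices. A nonzero complex polynomial cannot vanish at all real points. Hence the minor is nonzero at $T_k=\chi(q_k)$ for some quaternions $q_k$. Since $\sum_k\chi(q_k)\otimes P_k=\chi(\sum_kq_kP_k)$, we get
$$2\rho(P)\ge|K|\ge2n+2n'-m.\qquad∎$$

### A.4 Proofs of Propositions 7 and 8

*Proposition 7.* Choose increasingly fine finite partitions that generate the $\sigma$-algebra. The mechanism selects the $\ell$-th partition with probability $2^{-\ell}$. It then runs the mechanism of Theorem 1 with the cells as types. Payments are bounded uniformly in $\ell$, and the mixture is detail-free.

A linear functional that annihilates $P(A)$ for every cell $A$ of every partition annihilates $P(A)$ for every measurable $A$. Since the matrices form a finite-dimensional space, the cells of some partition already give the whole span. That partition supplies the strict incentive.

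For the lower bound, choose entries $\nu_1,\dots,\nu_t$ of $P$ that form a basis for the span of all its entries. These are nonnegative measures. Write $P=\sum_kQ^0_k\nu_k$ with real matrices $Q^0_k$. By independence of the $\nu_k$, the $Q^0_k$ have the same span as the matrices $P(A)$.

Given a detail-free mechanism, integrate its payment against $(\sum_kQ_k\nu_k)^{\otimes m}$. The result is a homogeneous polynomial $f(Q)$ of degree $m$, and it satisfies the inequality of Definition 2.1 on nonnegative arrays. Informed truthfulness at $P$ gives $g_1(Q^0)\ne0$ and $g_2(Q^0)\ne0$. The lower bound in Theorem 1 used only these two facts about the prior, and did not use its nonnegativity. It therefore applies to $Q^0$. ∎

*Proposition 8.* The expected payment is homogeneous of degree $m_k$ in each $P_k$. So it has total degree $\sum_km_k$, and the inequality of Definition 2.1 extends to all nonnegative arrays. The lower bound of Theorem 1 applies unchanged.

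If every $m_k\ge m^*(P)$, the platform privately draws $m^*(P)$ independent uniform types and uses a fresh task for each draw. This simulates the prior $(P_k/t)_k$, which has the same span.

If every $m_k=1$, then $g_1$ is multilinear in $P_1,\dots,P_t$. Its coefficients are its values at point masses, so they are nonnegative. Let $Q$ consist of uniform distributions. Each of $Q$ and $E^\top Q$ is obtained from the other by a strategy, so $g_1(Q)=0$. All coefficients therefore vanish, and reporting 1 always pays as much as telling the truth. ∎

### A.5 Proof of Theorem 9

**Part 1.** Let $C$ be the core. Suppose the deletion procedure removes $v$ from $S$. Apply Lemma 4 to the matrix of $v$-columns, holding fixed the types that do not involve $v$. It gives $f(P^S)=f(P^{S\setminus\{v\}})$. Repeating this yields $f(P)=f(P^C)$.

Let $P'$ be the law of reports when $C$ is truthful and the other roles use any strategies. Then $P^C$ is obtained from $P'$ by a strategy profile, and $P'$ is obtained from $P$ by one. So $f(P^C)\le f(P')\le f(P)$, and all three are equal.

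**Part 2.** Fix a nonempty set $S\subseteq R$. Give each $v\in S$ a total of $n_v$ *slots*. Let $\kappa$ assign to each slot of $v$ a type that involves $v$. For each slot of $v$, and each other role $w\in S$ involved in its type, introduce an index in $[n_w]$.

These indices select one $v$-column of $P^S$ for each slot of $v$, with the roles outside $S$ reporting 1. Let $D_v$ be the determinant of these $n_v$ columns. Let $x^w$ list all indices belonging to role $w$, across the slots of all other roles. Its length depends only on $S$ and $\kappa$. Define
$$f_{S,\kappa}(P)=\sum_{(x^w)_{w\in S}}\frac{\prod_{v\in S}D_v^2}{\prod_{w\in S}\mu(x^w)}.$$
This is a nonnegative polynomial of degree $2\sum_{v\in S}n_v$. It is unaffected by the strategies of roles outside $S$.

The product $\prod_vD_v$ is multilinear in the basis vectors $e_c$ named by the indices. So its square is a positive semidefinite quadratic form in each of them separately. A profile $(F_v)$ multiplies $D_v$ by $\det F_v$, and it replaces each basis vector $e_c$ of role $w$ by $F_we_c$.

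If some $F_v$ with $v\in S$ is singular, the value is zero. Otherwise, apply Lemma 2 once for each $w\in S$. In both cases the value under the profile is at most
$$\prod_{v\in S}|\det F_v|\cdot f_{S,\kappa}(P).$$

Now pay $\sum_{S,\kappa}f_{S,\kappa}$, which needs $2\sum_vn_v$ tasks. No profile increases any term. If the core $C$ is nonempty, then $f_{C,\kappa}(P)>0$ for some $\kappa$, because $C$ is self-supporting. This term falls strictly when a role in $C$ plays a strategy that is not a permutation.

**Part 3.** Let every type involve every role. Let $p_v$ be the uniform distribution on $[n_v]$, and let $a_{v,1},\dots,a_{v,n_v-1}$ be a basis of the sum-zero vectors. Take $T=1+\sum_v(n_v-2)$ types, with
$$P_k=\frac1T\Big(\bigotimes_vp_v+\eta_kZ_k\Big)$$
for small $\eta_k>0$. One perturbation $Z_k$ is $\bigotimes_va_{v,1}$. The others are $a_{v,c}\otimes\bigotimes_{w\ne v}p_w$, for $v\in R$ and $2\le c<n_v$.

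The core of $P$ is $R$. If $S\ne R$, the first perturbation sums to zero in $P^S$. Then no role in $S$ has $a_{v,1}$ in the span of its columns, and the core of $P^S$ is empty. By part 1, $f(P^S)=f(P^\emptyset)$ for every $S\ne R$.

Suppose a mechanism with $m$ tasks is informed truthful at $P$. Define
$$h(Q)=\sum_{S\subseteq R}(-1)^{|R\setminus S|}f(Q^S).$$
Then $h(P)=f(P)-f(P^\emptyset)>0$.

Fix a role $v$, and pair each set $S\ni v$ with $S\setminus\{v\}$. If the $v$-columns of $Q$ fail to span, then so do those of $Q^S$. By Lemma 4 and the chain rule, $h$ vanishes twice at every such $Q$.

Setting any one $\eta_k$ to zero makes the columns of some role fail to span. So $h(P)$, viewed as a nonzero polynomial of degree at most $m$ in $\eta_1,\dots,\eta_T$, is divisible by every $\eta_k^2$. Therefore $m\ge2T$. ∎
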